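# Residual variance estimation for time series and designs with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the noise variance in a nonlinear autoregression of order $d$, and in a regression whose $d$-dimensional covariates may depend on past responses. The regression function has Hölder smoothness $s$. The conditional densities given the past are unknown but bounded away from zero and infinity, and no mixing is assumed. We show that the minimax rate from $M$ observations is
$$M^{-1/2}+M^{-\frac sd-\frac{s}{d+4s}}(\log M)^{-\frac{2s}{d+4s}}.$$
The parametric rate is therefore attainable exactly when $d\le 2\sqrt2\,s$, whereas for independent data the boundary lies at $d=4s$.

*AMS subject classification:* 62G05, 62G20, 62M10

*Keywords:* Residual variance; Nonlinear autoregression; Adaptive design; Minimax rate

## 1. Introduction

Let $(X_i,Y_i)_{i=1}^M$ be observed in this order, with values in $\mathbb R^d\times\mathbb R$, and suppose that
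$$Y_i=m(X_i)+r_i,$$
where $r_i$ has mean zero given $X_i$ and the past. The variance of $r_i$ is the smallest mean squared error with which $Y_i$ can be predicted. One way to estimate it is to predict each response from the earlier data and average the squared errors. If $m$ has smoothness $s$, standard sequential predictors [1] give a bias of order $M^{-2s/(d+2s)}$. No independence is needed, but this yields the rate $M^{-1/2}$ only for $d\le 2s$.

For independent observations, direct methods double the range of dimensions. Devroye et al. [2] reached $d=4$ for Lipschitz functions, and Spokoiny [3] reached $d=8$ with two derivatives. Liitiäinen, Corona and Lendasse [4] showed that the nearest neighbor product estimator of Evans and Jones [5] tolerates heteroscedastic noise and covariates that are not identically distributed. Under some further regularity, it can match the oracle $M^{-1}\sum r_i^2$ up to $d=4$. For general $s$, the boundary of the parametric range lies at $d=4s$. See [6,7] for heteroscedastic noise, and [8–10] for homoscedastic noise and the rates beyond the boundary.

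A main use of such estimators is to measure the predictability of a time series [11]. The covariates are then earlier responses, so the noise feeds back into the design. The same happens in controlled processes and sequential experiments. The estimation problem has been treated under mixing conditions [12], and feedback is known to have a statistical cost in linear and kernel regression [13,14]. This leaves the question of whether the advantage of direct methods comes from smoothness or from independence.

In this paper we answer the question under the sequential form of the usual design condition: the conditional density of each new covariate is bounded above and below. (The upper bound is the smoothed adversary condition of online learning [15].) We prove that the minimax rate is $M^{-1/2}+\rho_M$, where
$$\rho_M=M^{-s/d-\zeta}(\log M)^{-2\zeta},\qquad \zeta=\frac{s}{d+4s}.\tag{1}$$
The parametric range ends at $d=2\sqrt2\,s$, the geometric mean of $2s$ and $4s$. With two derivatives the largest admissible dimension is five, against four for prediction errors and eight for independent data. For Lipschitz functions, no estimator retains the rate $M^{-1/2}$ of [2,4] in dimensions three and four, where the optimal exponents are $10/21$ and $3/8$. The lower bound holds even for stationary ergodic series with constant innovation variance and conditional densities arbitrarily close to uniform.

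Several ideas in the proofs have precedents. Multiplying two separately computed estimates is the device of [4–7], and predictable weights are used for adaptive linear models in [16]. Accepting a polynomially larger variance for a logarithmic gain goes back to [17]. The lower bound is related in spirit to posterior matching in feedback communication [18].

## 2. Residual variance estimation by later neighbors

### 2.1. The problem and the assumptions

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-algebras such that $(X_i,Y_i)$ is $\mathcal F_i$-measurable, and put $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(X_i)$. Volumes, densities and integrals always refer to the uniform probability distribution on the set in question.

Fix $s,L>0$ and $\kappa>1$, and let $q=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions on $[-1,1]^d$ whose derivatives of orders $0,\dots,q$ are bounded by $L$, those of order $q$ being $(s-q)$-Hölder with constant $L$. We always assume the following.

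**(A1)** $X_i\in[-1,1]^d$, $|Y_i|\le1$ and $E[Y_i\mid\mathcal G_i]=m(X_i)$ for some $m\in\mathcal H(s,L)$.

To this we add one of two conditions. The first describes a regression with feedback and the second an autoregression.

**(A2)** Given $\mathcal F_{i-1}$, the covariate $X_i$ has a density with values in $[1/\kappa,\kappa]$.

**(A3)** $X_i=(Y_{i-1},\dots,Y_{i-d})$, with $X_1$ being $\mathcal F_0$-measurable. Given $\mathcal F_{i-1}$, the response $Y_i$ has a density with values in $[1/\kappa,\kappa]$.

These densities are unknown and may depend on the whole past. With $r_i=Y_i-m(X_i)$, the residual variance is
$$V_M=\frac1M\sum_{i=1}^M E[r_i^2\mid\mathcal G_i].$$
The noise is *homoscedastic* if every term equals a constant $\sigma^2$, in which case $V_M=\sigma^2$.

Positive constants $c,C$ depend only on $d,s,L,\kappa$ and may change from line to line. A polynomial on $\mathbb R^d$ means one of degree at most $q$, and $D$ is the dimension of this space. By Taylor's theorem, on a cube of volume $v$ the function $m$ is within $Cv^{s/d}$ of a polynomial.

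### 2.2. An informal derivation of the estimator

The product estimator averages $(Y_i-Y_j)(Y_i-Y_l)$, where $X_j$ and $X_l$ are neighbors of $X_i$. Its bias is of second order because terms such as $E[r_jm(X_l)]$ vanish. Under feedback they need not vanish.

**Example 2.1.** Let $d=1$ and $m(x)=u\sin(\pi x/h)$, where $1/h$ is an integer and $u=ch^s$. Let the residuals equal $\pm1/2$ with conditional probability $1/2$ each. Draw $X_1$ uniformly and $X_2$ from the density $1+r_1\sin(\pi x/h)$. Then $E[r_1m(X_2)]=u/8$. An oscillation of height $u$ thus has an effect of order $u$ rather than $u^2$.

The following heuristic shows how to limit this effect. Take four consecutive blocks $B_0,\dots,B_3$ of $n$ indices each. Compute a regression estimate $\hat m$ from $B_0$, and put
$$f=m-\hat m,\qquad \langle g,g'\rangle=\frac1n\sum_{i\in B_1}g(X_i)g'(X_i).$$
The prediction error of $\hat m$ on $B_1$ is too large by about $\langle f,f\rangle$. Up to an error $K^{-2s/d}$, this is the sum of the squares of about $K$ coefficients $\mu_a$ of $f$ in a local orthonormal basis. We estimate each coefficient twice, from $B_2$ and from $B_3$, and multiply the results.

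Interpolation from $n$ points leaves an error $n^{-s/d}$ in $f$, and hence $n^{-s/d}K^{-1/2}$ in each coefficient. As in the example, the error of the second estimate may follow the sign of the first estimate $\hat\mu_a$. We therefore expect a bias of order
$$K^{-2s/d}+n^{-s/d}K^{1/2}E|\hat\mu_a|.$$
For a linear estimate, $E|\hat\mu_a|$ is of order $n^{-1/2}$. Exponential martingales reduce it to $(n\log n)^{-1/2}$. Balancing the two terms then gives $\rho_n$.

We now give the exact definition.

*Partitions.* Let $n$ be a large power of two, and let $K$ be the largest power of $2^d$ not exceeding $\rho_n^{-d/(2s)}$. Then
$$K\asymp n^{1-2\zeta}(\log n)^{1-4\zeta},\qquad K^{-2s/d}\asymp n^{-s/d}\sqrt{\frac{K}{n\log n}}\asymp\rho_n.\tag{2}$$
Let $J$ be the largest integer with $4^{dJ}K\le n$. For $0\le k\le J$, let $\mathcal D_k$ be the partition of $[-1,1]^d$ into $4^{d(J-k)}K$ congruent cubes. Their volume is $v_k=4^{dk}v_0$, and $1/n\le v_0<4^d/n$.

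Fix $D$ interior points of the unit cube at which polynomial interpolation is uniquely solvable, with Lagrange polynomials $\ell_1,\dots,\ell_D$. Surround the points by disjoint congruent cubes, called *cells*, so small that on the unit cube
$$\sup\Big|p-\sum_jp(x_j)\ell_j\Big|\le\eta\sup|p|,\qquad \eta=4^{-d-4s},\tag{3}$$
for every polynomial $p$ and every choice of $x_j$ in the $j$th cell. By translation and scaling, each cube $R$ gets $D$ cells and functions $\ell_{R,j}$, which are set to zero outside $R$.

*Weights.* From a block of length $n$, take consecutive stages $k=0,\dots,J$ of lengths $n2^{-k-1}$. For $R\in\mathcal D_k$, let $i(R,j)$ be the first index of stage $k$ whose covariate lies in the $j$th cell of $R$. Define
$$\Pi_kg=\sum_{R\in\mathcal D_k}\sum_j g(X_{i(R,j)})\ell_{R,j},$$
omitting the terms whose index does not exist. If $i=i(R,j)$ belongs to stage $k$, put
$$w_i=(I-\Pi_0)\cdots(I-\Pi_{k-1})\ell_{R,j}.$$
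Put $w_i=0$ for all other indices. The function $w_i$ is $\mathcal G_i$-measurable, so each response receives its weight before it is seen.

*The product.* Let $K_0$ be the largest power of $2^d$ not exceeding $n^{d/(d+2s)}$. For large $n$ we have $K_0\le K$. Let $\hat m$ be a least squares fit to the data of $B_0$ by piecewise polynomials on $K_0$ congruent cubes.

On each $Q\in\mathcal D_J$, choose a maximal $\langle\cdot,\cdot\rangle$-orthonormal system of polynomials, extended by zero outside $Q$. Denote all these functions by $e_a$, and put $\mu_a=\langle e_a,f\rangle$.

For $i\in B_2$, let $w_{a,i}=\langle e_a,w_i\rangle$. For each $a$, replace these numbers by zero from the first index at which one of the inequalities
$$\sum_{l\in B_2,\ l\le i}w_{a,l}^2\le\frac{C_0}{n},\qquad |w_{a,i}|\le\frac1{\sqrt n\,\log n}\tag{4}$$
fails. With $\lambda=\lambda_0\sqrt{n\log n}$, set
$$\hat\mu_a=\frac1\lambda\sum_{j=0}^t\alpha_j\prod_{i\in B_2}\big(1+j\lambda w_{a,i}(Y_i-\hat m(X_i))\big).\tag{5}$$
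Here the numbers $\alpha_j$ are defined by
$$\sum_{j=0}^t\alpha_je^{jz}=\sum_{l=1}^t\frac{(-1)^{l-1}}{l}(e^z-1)^l=z+O(|z|^{t+1})\qquad(z\to0).\tag{6}$$
The constants $C_0,t,\lambda_0$ are fixed in the proof of Lemma A.2. Define $\hat\mu_a'$ in the same way from $B_3$, and let $T(B_1)$ be the point of $[0,4]$ closest to
$$\frac1n\sum_{i\in B_1}(Y_i-\hat m(X_i))^2-\sum_a\hat\mu_a\hat\mu_a'.\tag{7}$$
For $n$ below a sufficiently large constant, put $T(B_1)=0$.

*The whole sample.* Call a block $\{jn+1,\dots,(j+1)n\}$ admissible if $n$ is a power of two, $j\ge1$ and $(j+3)n\le M$. Such a block can serve as $B_1$. Under (A2) the estimator is
$$\hat V_M=\frac1M\sum_B \#B\cdot T(B),$$
where the sum runs over the admissible blocks that are maximal under inclusion.

Under (A3), split the indices $i>d$ into their residue classes modulo $d+1$. Each class satisfies (A1), and it satisfies (A2) with $\kappa^d$ in place of $\kappa$. We apply the preceding estimator to each class and average the results in proportion to the class sizes.

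### 2.3. Rates of convergence

The first theorem compares the estimator with the oracle that observes the residuals.

**Theorem 2.2.** *Suppose that* (A1) *and one of* (A2), (A3) *hold. Then for $M\ge2$,*
$$E\Big|\hat V_M-\frac1M\sum_{i=1}^Mr_i^2\Big|\le C\big(\rho_M+M^{-(1+\zeta)/2}\big).$$

The second shows that the resulting rate cannot be improved, even in a much smaller model.

**Theorem 2.3.** *For all $d\ge1$, $s,L>0$ and $\kappa>1$, all large $M$ and every estimator $\tilde V_M$,*
$$\sup E|\tilde V_M-\sigma^2|\ge c\,(M^{-1/2}+\rho_M).$$
*The supremum is over the stationary ergodic processes with homoscedastic noise that satisfy* (A1) *and* (A3). *The same holds with* (A2) *in place of* (A3).

The difference $M^{-1}\sum r_i^2-V_M$ is an average of bounded martingale differences, so its mean absolute value is $O(M^{-1/2})$. Moreover, $s/d+\zeta\ge1/2$ is equivalent to $d^2\le8s^2$. This gives the main result.

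**Corollary 2.4.** *In both models,*
$$\inf_{\tilde V_M}\sup E|\tilde V_M-V_M|\asymp M^{-1/2}+\rho_M.$$
*The rate $M^{-1/2}$ is attainable if and only if $d\le2\sqrt2\,s$. In that case, including equality,*
$$\sqrt M\,E\Big|\hat V_M-\frac1M\sum_{i=1}^M r_i^2\Big|\to0$$
*uniformly over the model.*

**Remark 2.5.** If $d\le2\sqrt2\,s$ and the process is stationary, ergodic and homoscedastic, then $\sqrt M(\hat V_M-\sigma^2)$ converges in law to $N(0,\operatorname{Var}[r_1^2])$. This follows from Corollary 2.4 and the central limit theorem for stationary ergodic square integrable martingale differences [19].

## 3. Some properties of designs with feedback

### 3.1. How uneven can the covariates be?

In Sections 3.1 and 3.2 we assume (A1) and (A2), and consider one block of large length $n$. *With high probability* means with conditional probability at least $1-Cn^{-4}$, given everything before the block.

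We use Freedman's inequality [20]. Suppose a martingale starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $v$. Then its final value exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2bz))$.

The next lemma takes the place of independence between cubes.

**Lemma 3.1.** *Suppose that among $N$ events, any $j$ occur together with probability at most $p^j$. Then the number $S$ of events that occur satisfies $P(S\ge2Np+z)\le2^{-z}$.*

**Proof.** The number $2^S$ counts the subfamilies all of whose events occur. Hence $E2^S\le(1+p)^N\le2^{2Np}$, and Markov's inequality applies. □

Let $\nu(x)$ be the number of covariates of the block in the cube of $\mathcal D_0$ containing $x$. Call $R\in\mathcal D_k$ *incomplete* if one of the indices $i(R,j)$ does not exist. Put
$$A=\eta^{-1}\Big(1+\sup\sum_j|\ell_j|\Big),\qquad \Gamma(x)=A^{\#\{k:\ x\text{ lies in an incomplete cube of }\mathcal D_k\}}.$$

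**Theorem 3.2.** *With high probability, for every $Q\in\mathcal D_J$ and every polynomial $p$,*
$$\int_Q(\nu^4+\Gamma^4)\le\frac CK,\qquad \sup(\nu+\Gamma)\le(\log n)^C,\tag{8}$$
$$\sum_{i:X_i\in Q}p(X_i)^2\ge\frac{cn}{K}\sup_Q|p|^2,\qquad \#\{i:X_i\in Q\}\le\frac{Cn}{K}.\tag{9}$$
*The inequalities* (9) *also hold for the partition into $K_0$ cubes, with $K_0$ in place of $K$.*

**Proof.** By (2), $n/K$ grows like a power of $n$. Freedman's inequality and a union bound show that, with high probability, each $Q$ contains at most $Cn/K$ covariates and each of its cells contains at least $cn/K$. In the $j$th cell, choose the covariate $x_j$ that minimizes $|p|$. By (3), $\sup_Q|p|\le C\max_j|p(x_j)|$. This gives (9), and the same argument applies to $K_0$.

If $j$ given cubes of $\mathcal D_k$ are incomplete, then stage $k$ misses one cell in each. There are $D^j$ choices of these cells, and $v_kn2^{-k-1}\ge2^{k-1}$. By (A2), the probability is at most
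$$D^j\exp(-cjv_kn2^{-k-1})\le p_k^j,\qquad p_k=De^{-c2^k}.$$
With high probability, therefore, no cube is incomplete at any level with $2^k>C\log n$, which bounds $\sup\Gamma$. At the other levels, Lemma 3.1 with $z=10\log n$ bounds the volume of the incomplete cubes in each $Q$ by $2p_k/K+10v_k\log n$. If $k$ is the highest incomplete level at $x$, then $\Gamma(x)\le A^{k+1}$. Consequently
$$\int_Q\Gamma^4\le\frac1K+\sum_{2^k\le C\log n}A^{4k+4}\Big(\frac{2p_k}K+10v_k\log n\Big)\le\frac CK+\frac{(\log n)^C}{n}\le\frac CK.$$

The number $Z$ of covariates in $j$ given cubes of $\mathcal D_0$ satisfies
$$Ee^Z\le(1+(e-1)\kappa jv_0)^n\le e^{Cj}.$$
Thus all $j$ cubes contain at least $k$ covariates with probability at most $(e^{C-k})^j$. It follows that $\sup\nu\le C\log n$ with high probability. Lemma 3.1 now gives
$$\int_Q\nu^4\le\sum_{k\le C\log n}k^4\Big(\frac{2e^{C-k}}K+10v_0\log n\Big)\le\frac CK.\qquad\square$$

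### 3.2. Bounds on the interpolation weights

The weight of a point is fixed before the later points are known, so polynomials are reproduced only approximately. The next deterministic bound shows that each stage repairs enough of the error left by its predecessors.

**Theorem 3.3.** *If $i=i(R,j)$ belongs to stage $k$, then $|w_i|\le C\eta^k\Gamma\mathbf 1_R$. If $\sup|f|\le1$ and $f-m$ is a polynomial on each cube of $\mathcal D_J$, then*
$$\Big|f(x)-\sum_if(X_i)w_i(x)\Big|\le C\,\Gamma(x)\,n^{-s/d}.$$

**Proof.** Fix $x$, and let $R_k$ be the cube of $\mathcal D_k$ containing it. Put $A_k=A$ if $R_k$ is incomplete and $A_k=1$ otherwise. On $R_k$, the function $\Pi_kg$ is a polynomial that depends only on the values of $g$ on $R_k$. By (3) and the definition of $A$, every polynomial $p$ satisfies
$$\sup_{R_k}|(I-\Pi_k)p|\le\eta A_k\sup_{R_k}|p|.\tag{10}$$
Iterating (10) proves the first claim.

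Put $f_{J+1}=f$ and $f_k=(I-\Pi_k)f_{k+1}$. By telescoping,
$$\sum_if(X_i)w_i=\sum_{k=0}^J(I-\Pi_0)\cdots(I-\Pi_{k-1})\Pi_kf=f-f_0.$$
On $R_k$ the function $f_{k+1}-m$ is a polynomial, so $f_{k+1}$ is within $Cv_k^{s/d}$ of a polynomial there. Since $\Pi_k$ is bounded in the supremum norm, (10) gives
$$\sup_{R_k}|f_k|\le\eta A_k\sup_{R_k}|f_{k+1}|+Cv_k^{s/d}.$$
Hence
$$|f_0(x)|\le\Gamma(x)\Big(\eta^{J+1}+Cv_0^{s/d}\sum_k(4^s\eta)^k\Big).$$
The series converges, and (2) gives $\eta^J\le C(K/n)^{(d+4s)/d}\le Cn^{-2s/d}\log n$. □

### 3.3. A balancing property of posterior distributions

We turn to the mechanism behind the lower bound. The regression function will have a coarse part, which carries almost all of its energy, and a fine part of wavelength about $n^{-1/d}$. Each covariate is steered slightly towards the crests or troughs of the fine part. The steering exactly cancels what has been learned about the coarse part. In this subsection, $C$ and the $O$-terms depend only on $d$.

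Let $\mathbb T=\mathbb R/\mathbb Z$. Fix a smooth $\psi\ge0$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\psi(x-k)^2=1$. Let $1/H$ and $1/h$ be large integers with $h\le H$, and put $\epsilon=c_0H^s$ and $u=c_0h^s$. On $\mathbb T^d$, define *coarse* bumps $\phi_a(x)=\epsilon\psi(x/H-a)$ and *fine* bumps $\phi_b(x)=u\psi(x/h-b)$. The letters $a$ and $b$ refer to two disjoint index sets. At each point, at most $2^d$ bumps of each kind are nonzero, and
$$\sum_a\phi_a^2=\epsilon^2,\qquad\sum_b\phi_b^2=u^2,\qquad\sum_b\phi_b\ge u.\tag{11}$$
Let $\Theta$ be the set of vectors $\theta$ with $\theta_a\in\{-1,1\}$ and $\theta_b\in\{-1,0,1\}$. Put
$$g_\theta=\sum_a\theta_a\phi_a+\sum_b\theta_b\phi_b,\qquad\Delta=\epsilon^2+\tfrac23u^2.$$

For a function $\Phi$ on $\Theta$, let $\|\Phi\|_a$ and $\|\Phi\|_b$ be its largest change when only the indicated coordinate changes. Let $\|\Phi\|_{a,a'}$ be its largest absolute mixed second difference in two distinct coarse coordinates. Given $\tau>0$, call $\Phi$ *flat* if, for all indices,
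$$\|\Phi\|_b\le\tau^3,\qquad\|\Phi\|_a\le\tau^3u/\epsilon,\qquad\|\Phi\|_{a,a'}\le\tau^3u^2/\epsilon^2.\tag{12}$$

A *state* consists of a function $\Phi$ and of pairs $\beta_b=(\beta_b',\beta_b'')$ in the rectangle $\mathcal B=[-\tau^2,\tau^2]\times[-\tau,\tau]$. It defines the distribution
$$\pi(\theta)\propto\exp\Big(\Phi(\theta)+\sum_b(\beta_b'\theta_b+\beta_b''\theta_b^2)\Big).$$
Write $\pi^{x,\beta}$ for the distribution obtained by replacing $\beta_b$ with $\beta$ for every $b$ such that $\phi_b(x)\ne0$.

**Lemma 3.4.** *Let $\tau$ be small enough, depending only on $d$, and let $\Phi$ be flat. For every $x$ there is a $\beta(x)\in\mathcal B$ such that, under $\pi^{x,\beta(x)}$,*
$$E[g_\theta(x)]=0,\qquad E[g_\theta(x)^2]=\Delta.$$

**Proof.** Work under $\pi^{x,\beta}$, and consider only the bumps that are nonzero at $x$. Let $E'$ denote expectation given all coordinates absent from its argument. The conditional probability of $\theta_b=y$ is proportional to $\exp(\beta'y+\beta''y^2+O(\tau^3))$. Together with (12), this gives
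$$E'[\theta_b]=\tfrac23\beta'+O(\tau^3),\qquad E'[\theta_b^2]=\tfrac23+\tfrac29\beta''+O(\tau^2),\qquad E'[\theta_a]=O(\tau^3u/\epsilon).$$
In particular, $E[\theta_b\theta_{b'}]=O(\tau^2)$ for $b\ne b'$, and $E[\theta_a\theta_b]=O(\tau^3u/\epsilon)$.

The conditional law of two coarse coordinates is proportional to $\exp(\gamma_1\theta_a+\gamma_2\theta_{a'}+\gamma_3\theta_a\theta_{a'})$, where $|\gamma_1|,|\gamma_2|\le\tau^3u/\epsilon$ and $|\gamma_3|\le\tau^3u^2/\epsilon^2$. Since $|\log\cosh y-\log\cosh z|\le|y^2-z^2|/2$,
$$|E'[\theta_a\theta_{a'}]|=\Big|\tanh\Big(\gamma_3+\frac12\log\frac{\cosh(\gamma_1+\gamma_2)}{\cosh(\gamma_1-\gamma_2)}\Big)\Big|\le|\gamma_3|+|\gamma_1\gamma_2|\le\frac{2\tau^3u^2}{\epsilon^2}.$$
Expanding $g_\theta$ and using (11), we obtain
$$E[g_\theta(x)]=\big(\tfrac23\beta'+O(\tau^3)\big)\sum_b\phi_b(x),\qquad E[g_\theta(x)^2]-\Delta=\big(\tfrac29\beta''+O(\tau^2)\big)u^2.$$
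Both expressions are continuous in $\beta$. The first has the sign of $\beta'$ on the sides $\beta'=\pm\tau^2$, and the second has the sign of $\beta''$ on the sides $\beta''=\pm\tau$. By the Poincaré–Miranda theorem [21], these properties imply a common zero in $\mathcal B$. We take the lexicographically smallest zero, which is a Borel function of $x$ and the state. □

For small $|g|$ and $\Delta$, the function
$$\Lambda(S,g)=1+\tfrac32Sg+\big(\tfrac92S^2-3\big)(g^2-\Delta)$$
is a density on $\{-1,0,1\}$ with mean $g$ and variance $\frac23-\Delta$. It is quadratic in $g$, so the two moments in Lemma 3.4 determine its average.

**Theorem 3.5.** *Fix $c_0>0$ and a small $\tau>0$. For large $n$ one can choose $H$ and $h$ with $\Delta\asymp\rho_n$, and laws $P_\theta$ of a sequence*
$$U_{2-d},\dots,U_0,\ U_1,S_1,\dots,U_n,S_n,\qquad U_i\in\mathbb T,\quad S_i\in\{-1,0,1\},$$
*with the following properties.*

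1. *The variables $U_i$ with $i\le0$ are independent and uniform. For $i\ge1$, the density of $U_i$ given the preceding variables is within $C\tau$ of one.*
2. *The density of $S_i$ given the preceding variables is $\Lambda(\cdot,g_\theta(x_i))$, where $x_i=(U_i,\dots,U_{i-d+1})$.*
3. *The average of $P_\theta$ over $\Theta$ is within $o(1)$ in total variation of the law under which all variables are independent and uniform.*

**Proof.** *Construction.* Start from the state $\Phi=0$, $\beta_b=0$. At step $i$, put $z_i=(U_{i-1},\dots,U_{i-d+1})$. For the current state and $x=(v,z_i)$, define
$$\chi_v(\theta)=\frac{\pi^{x,\beta(x)}(\theta)}{\pi(\theta)},\qquad\bar\chi(\theta)=\int_{\mathbb T}\chi_v(\theta)\,dv.$$
The function $\chi_v$ depends only on the fine coordinates with $\phi_b(x)\ne0$, and $|\chi_v-1|\le C\tau$.

A *trial* draws $v$ uniformly and accepts it with probability $\chi_v(\theta)/2$.

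- After a rejection, discard $v$, add the function $\log(2-\bar\chi)$ to $\Phi$, and make a new trial from the new state.
- After an acceptance, put $U_i=v$ and draw $S_i$ as in property 2. Replace $\beta_b$ by $\beta(x_i)$ whenever $\phi_b(x_i)\ne0$, and add the function $\theta\mapsto\log\Lambda(S_i,g_\theta(x_i))$ to $\Phi$. This completes step $i$.

If $\Phi$ ever ceases to be flat, freeze the state and use $\chi_v\equiv1$ from then on. The conditional density of $U_i$ is a mixture of ratios $\chi_v(\theta)/\bar\chi(\theta)$, so properties 1 and 2 hold.

*The mixture.* Record the initial values and the outcome of each trial, which is either "rejected" or $(U_i,S_i)$. The state is a function of this record. Let $P_0$ be the law of the record when $\chi_v$ and $\Lambda$ are replaced by one in the random draws.

Relative to $P_0$, an outcome has likelihood $2-\bar\chi(\theta)$ or $\chi_{U_i}(\theta)\Lambda(S_i,g_\theta(x_i))$. These are exactly the factors by which the updates multiply $\pi$. Thus, as long as $\Phi$ is flat, $\pi$ is the posterior for the uniform prior on $\Theta$.

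Both factors have $\pi$-average one: the first by the definition of $\chi_v$, and the second by Lemma 3.4. The mixture therefore has density one with respect to $P_0$ on the event that $\Phi$ stays flat throughout. It remains to show that this event has $P_0$-probability tending to one.

*Flatness.* Put $N=nH^d$, and let $0<c_1\le1$ be a constant to be fixed below. Choose first $h$ and then $H$ as large as possible subject to
$$nh^d\le c_1,\qquad\epsilon^2\sqrt{N\log n}\le c_1u.\tag{13}$$
Then $u\asymp n^{-s/d}$, $\epsilon^2\asymp\rho_n$ and $N\asymp n^{2\zeta}(\log n)^{4\zeta-1}$. In particular, $u/\epsilon\to0$ and $\Delta\asymp\rho_n$.

Under $P_0$, the variables $U_i$, the variables $S_i$ and the numbers of rejections at the different steps are all independent. The last are geometric with parameter $1/2$. The points $x_i$ are uniform, and they are independent along each residue class modulo $d$. There are at most a constant times $n$ bumps. Chernoff bounds along these classes and a union bound show that, with probability tending to one:

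- every coarse support contains at most $CN$ of the points $x_i$;
- every fine support contains at most $C\log n$ of them;
- for every $b$, at most $C(nh^{d-1}+\log n)$ rejections occur at steps where the circle $\mathbb T\times\{z_i\}$ meets the support of $\phi_b$.

By Hoeffding's inequality, conditionally on the $U_i$, we may also assume that
$$\max_{a,i}\Big|\sum_{l\le i}S_l\phi_a(x_l)\Big|\le C\epsilon\sqrt{N\log n}.$$

A rejection term $\log(2-\bar\chi)$ does not involve the coarse coordinates. It involves $\theta_b$ only if the circle meets the support of $\phi_b$. The intersection has length at most $2h$, so the term adds at most $Ch$ to $\|\Phi\|_b$.

For $|g|\le C\epsilon$, the first derivative of $\log\Lambda(S,g)$ in $g$ is $\frac32S+O(\epsilon)$, and the second is $O(1)$. Hence, after every update,
$$\|\Phi\|_b\le C\big(nh^d+(h+u)\log n\big),$$
$$\|\Phi\|_a\le C\big(\epsilon\sqrt{N\log n}+N\epsilon^2\big),\qquad\|\Phi\|_{a,a'}\le CN\epsilon^2.$$
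By (13), $\epsilon\sqrt{N\log n}\le c_1u/\epsilon$ and $N\epsilon^2\le c_1^2u^2/\epsilon^2$. If $c_1$ is a small enough multiple of $\tau^3$, then (12) holds after every update for large $n$. □

## 4. Conclusion

Under feedback with bounded conditional densities, the residual variance can still be estimated more accurately than the prediction error bound suggests. Independence nevertheless accounts for the whole range $2\sqrt2\,s<d\le4s$. Oscillations of $m$ that are too fine to be resolved can be correlated with earlier noise, and they then act at first order. The matching bounds show that this mechanism determines the rate, including its logarithmic factor.

The estimator was designed to establish the rate. It assumes bounded responses and known model constants, and its own constants are large. The series in the lower bound have a memory comparable to $M$, and their innovations are martingale differences of constant variance that are not independent. The dependence of the rate on a given bound for the mixing time remains open.

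## Appendix

### A.1. Auxiliary lemmas

We assume (A1) and (A2), take $n$ large, and put $\delta=n^{-s/(d+2s)}\log n$.

**Lemma A.1.** *With high probability, $\sup|m-\hat m|\le\delta$.*

**Proof.** Let $Q$ be one of the $K_0$ cubes, and let $p$ be a polynomial within $CK_0^{-s/d}$ of $m$ on $Q$. Sums below run over the $i\in B_0$ with $X_i\in Q$. By Freedman's inequality, with high probability
$$\Big|\sum r_i\ell_{Q,j}(X_i)\Big|\le C\sqrt{(n/K_0)\log n}$$
for all $Q$ and $j$. For $\tilde p=\hat m-p$, the normal equations give
$$\sum\tilde p(X_i)^2=\sum\tilde p(X_i)\big(r_i+m(X_i)-p(X_i)\big).$$
Expand $\tilde p$ in the Lagrange basis on the right, and apply (9) to both sides. This yields
$$\sup_Q|\tilde p|\le C\sqrt{K_0\log n/n}+CK_0^{-s/d}=o(\delta).\qquad\square$$

Let $\Omega$ be the event that $\sup|f|\le\delta$ and that (8) and (9) hold for $B_1$. It is determined at the end of $B_1$, and $P(\Omega^c)\le Cn^{-4}$.

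**Lemma A.2.** *On $\Omega$ we have $|\mu_a|\le C/\lambda$, and there is a decomposition $\hat\mu_a=\mu_a+\xi_a+b_a$ such that, conditionally on everything before $B_2$,*
$$E|\hat\mu_a|\le\frac C\lambda,\qquad E[\hat\mu_a^2]\le\frac{Cn^{\zeta/2}}{\lambda^2},\qquad E|b_a|\le C\Big(\frac{n^{-s/d}}{\sqrt K}+\frac{\delta^2\log n}{\lambda}\Big),$$
$$E\Big[\Big(\sum_ac_a\xi_a\Big)^2\Big]\le\frac{Cn^{\zeta/2}}{\lambda^2}\sum_ac_a^2$$
*for all numbers $c_a$ determined before $B_2$. The same holds for a decomposition $\hat\mu'_a=\mu_a+\xi'_a+b'_a$, with $B_3$ in place of $B_2$.*

**Proof.** *The weights.* Let $Q$ be the cube of $e_a$. By (9), $|e_a|\le C\sqrt K$. Let $\nu$ refer to $B_1$ and $\Gamma$ to $B_2$, and let $\Omega'$ be the event that (8) holds for $B_2$.

If $g\ge0$ is constant on the cubes of $\mathcal D_0$, then $\langle g,1\rangle\le\int\nu g$, because $nv_0\ge1$. For $i=i(R,j)$ in stage $k$ with $R\subset Q$, Theorem 3.3 therefore gives
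$$|\langle e_a,w_i\rangle|\le C\sqrt K\,\eta^k\int_R\nu\Gamma.$$
All other weights vanish. On $\Omega'$, the Cauchy–Schwarz inequality and (8) yield
$$\sum_i\langle e_a,w_i\rangle^2\le CK\sum_k\eta^{2k}v_k\int_Q\nu^2\Gamma^2\le\frac{C_0}n,\qquad\max_i|\langle e_a,w_i\rangle|\le\frac{\sqrt K(\log n)^C}{n}.$$
This defines $C_0$. By (2), no weight is altered by (4) on $\Omega'$. The second claim of Theorem 3.3 then gives
$$\Big|\sum_iw_{a,i}f(X_i)-\mu_a\Big|\le C\sqrt K\,n^{-s/d}\int_Q\nu\Gamma\le\frac{Cn^{-s/d}}{\sqrt K}\qquad\text{on }\Omega'.\tag{14}$$

Whether or not $\Omega'$ occurs, (4) holds for the final weights, and at most $Cn/K$ of them are nonzero for each $a$. Using also (9), we get
$$\lambda|\mu_a|+\lambda\Big|\sum_iw_{a,i}f(X_i)\Big|\le\frac{C\lambda\delta}{\sqrt K}\le Cn^{-1/t}.\tag{15}$$
Here $\lambda_0\le1$, and $t$ is a fixed positive integer with $1/t<s/(d+2s)-\zeta$.

*The products.* The $j$th product in (5) equals $F_{a,j}G_{a,j}$, where
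$$F_{a,j}=\prod_i\big(1+j\lambda w_{a,i}f(X_i)\big),\qquad G_{a,j}=\prod_i(1+\gamma_ir_i),\qquad\gamma_i=\frac{j\lambda w_{a,i}}{1+j\lambda w_{a,i}f(X_i)}.$$
Each $\gamma_i$ is $\mathcal G_i$-measurable, and $|\gamma_i|\le2t\lambda|w_{a,i}|\le1/4$ by (4). As $|r_i|\le2$, the variable $G_{a,j}$ is the final value of a positive martingale with mean one.

Since $E[(1+\gamma_ir_i)^2\mid\mathcal G_i]\le e^{\gamma_i^2}$, the partial products of $(1+\gamma_ir_i)^2e^{-\gamma_i^2}$ form a supermartingale. Hence
$$E[G_{a,j}^2]\le\exp(4t^2\lambda^2C_0/n)\le n^{\zeta/2},\tag{16}$$
where we fix $\lambda_0$ so that $4t^2\lambda_0^2C_0\le\zeta/2$.

By (4),
$$\log F_{a,j}=j\lambda\sum_iw_{a,i}f(X_i)+O(\delta^2\log n).$$
Thus $0<F_{a,j}\le C$ by (15). This proves the bounds on $E|\hat\mu_a|$ and $E[\hat\mu_a^2]$.

*The decomposition.* Put
$$\xi_a=\frac1\lambda\sum_j\alpha_je^{j\lambda\mu_a}(G_{a,j}-1).$$
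The remainder then satisfies
$$\lambda b_a=\sum_j\alpha_jG_{a,j}\big(F_{a,j}-e^{j\lambda\mu_a}\big)+\Big(\sum_j\alpha_je^{j\lambda\mu_a}-\lambda\mu_a\Big).$$
The last bracket is $O(1/n)$ by (6) and (15). On $\Omega'$, (14) gives
$$|F_{a,j}-e^{j\lambda\mu_a}|\le C\big(\lambda n^{-s/d}K^{-1/2}+\delta^2\log n\big).$$
By (16) and the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes at most $Cn^{\zeta/4-2}$ to $\lambda E|b_a|$. Since $E[G_{a,j}]=1$ and $\delta^2\ge1/n$, the bound on $E|b_a|$ follows.

Finally, suppose that $e_a$ and $e_{a'}$ belong to different cubes. Then $w_{a,i}w_{a',i}=0$ for every $i$, so the product of the corresponding martingales is again a martingale. Thus $E[G_{a,j}G_{a',j'}]=1$ and $E[\xi_a\xi_{a'}]=0$. Each cube carries at most $D$ indices, and (16) gives the last claim. The argument for $B_3$ is identical. □

### A.2. Proof of Theorem 2.2

Assume (A2), and consider one block $B_1$. The difference between (7) and $n^{-1}\sum_{B_1}r_i^2$ equals
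$$\frac2n\sum_{i\in B_1}r_if(X_i)+\Big(\langle f,f\rangle-\sum_a\mu_a^2\Big)-\sum_a\big(\hat\mu_a\hat\mu_a'-\mu_a^2\big).$$

The event $\sup|f|\le\delta$ is determined before $B_1$. On it, the first term has conditional second moment at most $4\delta^2/n$, and $\delta/\sqrt n\le Cn^{-1/2-\zeta}$.

The second term is the squared empirical distance from $f$ to the piecewise polynomials on $\mathcal D_J$. As $\hat m$ is one of them, the term is at most $CK^{-2s/d}\le C\rho_n$.

For the third term, write
$$\hat\mu_a\hat\mu'_a-\mu_a^2=\hat\mu_a(\xi_a'+b_a')+\mu_a(\xi_a+b_a).$$
There are at most $DK$ indices $a$. Apply Lemma A.2 first to $B_3$, before which the $\hat\mu_a$ are known, and then to $B_2$. On $\Omega$, the third term has mean absolute value at most
$$C\Big(\frac{n^{-s/d}\sqrt K}{\lambda}+\frac{K\delta^2}{n}+\frac{n^{\zeta/2}\sqrt K}{\lambda^2}\Big).$$
By (2), the first summand is $O(\rho_n)$ and the last is $O(n^{-(1+\zeta)/2})$. The middle summand is at most
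$$Cn^{-2\zeta-2s/(d+2s)}\log^3n.$$
If $d\le2s$, this is $O(n^{-1/2-\zeta})$. If $d>2s$, then $2s/(d+2s)>s/d$, and it is $O(\rho_n)$.

Projection onto $[0,4]$ does not increase the error, and it bounds the error by 4 outside $\Omega$. Therefore
$$E\Big|T(B_1)-\frac1n\sum_{i\in B_1}r_i^2\Big|\le C\bar\rho_n,\qquad\bar\rho_n=\rho_n+n^{-(1+\zeta)/2}.$$

The maximal admissible blocks are disjoint and cover all but at most three indices. If $\{jn+1,\dots,(j+1)n\}$ is maximal, then its dyadic parent is not admissible. This forces $j=1$ or $M/n-6<j\le M/n-3$, so there are at most four maximal blocks of each length.

Up to a logarithmic factor, $\bar\rho_n$ is a power of $n$ with exponent greater than $-1$. Summing over the powers of two $n$ gives
$$E\Big|\hat V_M-\frac1M\sum_{i=1}^Mr_i^2\Big|\le\frac CM\Big(1+\sum_{2\le n\le M}n\bar\rho_n\Big)\le C\bar\rho_M.$$

Under (A3), apply this bound to each residue class. The omitted indices contribute $O(1/M)$. □

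### A.3. Proof of Theorem 2.3

*Encoding.* We first store a point of $\mathbb T$ in a real variable without affecting its first two moments. Fix a large integer $k$. For $v\in\mathbb T$, the equation $kw\equiv v\pmod1$ has $2k$ solutions in $[-1,1)$. We give them probabilities $\omega(w)/(2k)$ that have total mass one, mean zero and second moment $1/3$, with $|\omega-1|\le C/k$.

To find such weights, take $\omega$ quadratic on each set of solutions. The three conditions form a linear system. Its matrix is within $O(1/k)$ of the invertible moment matrix of the uniform law on $[-1,1]$, for which the solution is $\omega\equiv1$.

*The series.* Put $n=10(d+1)M$, and divide $\mathbb Z$ into epochs of $n+d$ steps. Fix $\theta$. Independently in each epoch, draw the first $d$ variables $U_i$ uniformly. Then generate the remaining $n$ pairs $(U_i,S_i)$ by Theorem 3.5, using the last $d-1$ of those draws as initial values.

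For the first $d$ steps of each epoch, draw $S_i$ from $\Lambda(\cdot,g_\theta(x_i))$ with fresh randomness. Again with fresh randomness, draw every $W_i$ from the law above with $v=U_{i+1}$. Put
$$Y_i=\frac{2S_i+W_i}{3},\qquad m_\theta(y)=\tfrac23\,g_\theta(3ky\bmod1).$$
Since $3kY_i\equiv U_{i+1}\pmod1$, the vector $X_i=(Y_{i-1},\dots,Y_{i-d})$ satisfies $3kX_i\equiv x_i\pmod 1$.

Order the variables as $\dots,U_i,W_{i-1},S_i,U_{i+1},W_i,\dots$ Given everything before $S_i$, the response $Y_i$ has mean $m_\theta(X_i)$ and variance
$$\tfrac49\big(\tfrac23-\Delta\big)+\tfrac1{27}=\tfrac13-\tfrac49\Delta.$$
The map $(S,W)\mapsto(2S+W)/3$ is a bijection onto $[-1,1)$ that preserves uniform laws. The conditional density of $Y_i$ is therefore the product of $\Lambda$, the conditional density of $U_{i+1}$, and $\omega$. It equals $1+O(\epsilon+\tau+1/k)$.

Choose $\tau$ and $k$ so that this density lies in $[1/\kappa,\kappa]$ for large $M$. The bumps have bounded overlap and heights $c_0H^s$ and $c_0h^s$, so we can then choose $c_0$ such that every $m_\theta$ belongs to $\mathcal H(s,L)$.

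Finally, shift time by an independent uniform phase in $\{1,\dots,n+d\}$. Each epoch of the series is a function of a bounded number of consecutive terms of an i.i.d. sequence. The shifted series is therefore stationary and ergodic. The conditional mean, the constant variance and the density bounds persist when we condition only on the past of the series. Thus (A1) and (A3) hold, with $\sigma^2=\frac13-\frac49\Delta$.

*Comparison with white noise.* Let $Q_0$ be the law of the series when all $U_i$ and $S_i$ are independent and uniform. This series is i.i.d. and belongs to the model, with $m=0$ and $\sigma^2=1/3$. Let $Q_1$ be the average over $\theta$ of the laws constructed above.

The observations $Y_{1-d},\dots,Y_M$ are obtained from $M+d+1$ consecutive steps by a randomization that does not depend on $\theta$. For large $M$, with probability at least $0.9$ over the phase, these steps lie among the last $n$ steps of a single epoch. By Theorem 3.5, the laws of the observations under $Q_0$ and $Q_1$ are then at total variation distance at most $0.1+o(1)\le1/2$. Hence
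$$E_{Q_0}\big|\tilde V_M-\tfrac13\big|+E_{Q_1}\big|\tilde V_M-\tfrac13+\tfrac49\Delta\big|\ge\tfrac29\Delta.$$
The maximal risk is therefore at least $\Delta/9\ge c\rho_M$.

*The parametric term.* Consider i.i.d. series with density $1+\gamma(3y^2-1)$, for $\gamma=0$ and $\gamma=cM^{-1/2}$. They have $m=0$ and $\sigma^2=1/3+4\gamma/15$. The chi-square divergence per observation is $4\gamma^2/5$, so for small $c$ the two sample laws are at total variation distance at most $1/2$. The same two-point inequality bounds the maximal risk below by $cM^{-1/2}$. This proves the theorem under (A3).

*Regression with feedback.* Apply the result to series of length $(d+1)M$, with $\kappa^{1/d}$ in place of $\kappa$. Retain the pairs $(X_i,Y_i)$ whose index is divisible by $d+1$. They satisfy (A1) and (A2), and they are stationary with the same constant variance. They are also ergodic, because the epoch length is coprime to $d+1$. Any estimator based on these $M$ pairs is an estimator based on the series, so the lower bound carries over. □
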